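\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vp}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}

\begin{document}

\title{Deliberate clipping and the optimal stability of saturation recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a vector in the unit ball of $\R^n$ is measured by $m$ sensors with a fixed dynamic range. One can use frame vectors so short that no sensor ever saturates, or longer ones which suppress noise but cause some coefficients to be clipped. We ask which is better. With $k=m-n$, we prove that the best squared lower Lipschitz bound over all frames is comparable, with absolute constants, to
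\[
\frac mn+\frac{k^2}{m\log(em/k)}.
\]
If $n\le 3$ or $k\le c\sqrt{n\log n}$, then the optimal frames are exactly the unit norm tight frames, which never saturate. If $n\ge4$ and $k\ge C\sqrt{n\log n}$, then suitable frames which saturate do strictly better.
\end{abstract}

\maketitle

\section{Introduction}

The gain of a sensor has to be set before the signal arrives. A low gain keeps every reading within the dynamic range, but leaves the readings small compared to the noise which is added afterwards. A high gain lifts the readings above the noise, but the largest of them are clipped. Alharbi, Freeman, Ghoreishi, Johnson, and Randrianarivony \cite{AFGJR25} developed a frame theory for recovering a vector from clipped readings, in which the saturation level and the lengths of the frame vectors are given. The goal of this paper is to let the designer choose both the directions and the gains of the sensors, and to determine when it is worth allowing any clipping at all.

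Let $X=(x_j)_{j=1}^m\subseteq\R^n$ with $m\ge n$, and let $\Theta x=(\langle x,x_j\rangle)_{j=1}^m$ be its {\em analysis operator}. Then $X$ is a {\em frame} if $\Theta$ is one-to-one, and its optimal {\em frame bounds} are the extreme eigenvalues of $\Theta^*\Theta$. The frame is {\em tight} if these agree and {\em Parseval} if both equal $1$. Throughout the paper we write
\[
k=m-n\qquad\textrm{and}\qquad \eta=k/m,
\]
and call $k$ the {\em excess}. Let $\phi(t)=\max(-1,\min(t,1))$, and let $\Phi$ apply $\phi$ to each coordinate. With $B_{\R^n}$ denoting the closed unit ball, we define
\begin{equation}\label{E:A}
A(X)=\inf_{\substack{x,y\in B_{\R^n}\\ x\ne y}}\frac{\|\Phi\Theta x-\Phi\Theta y\|^2}{\|x-y\|^2}
\qquad\textrm{and}\qquad A(m,n)=\sup_X A(X),
\end{equation}
where the supremum is over all sequences of $m$ vectors in $\R^n$, of arbitrary lengths. In the language of \cite{AFGJR25}, $X$ does {\em $C$-stable $1$-saturation recovery} on $B_{\R^n}$ if and only if $C^{-2}\le A(X)$. Other saturation levels and other radii reduce to this case by scaling.

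The number $A(X)$ governs worst-case noise amplification. Given $\Phi\Theta x+\xi$, a least squares fit over the ball recovers $x$ with error at most $2A(X)^{-1/2}\|\xi\|$, and no method can guarantee a constant below $A(X)^{-1/2}$.

We say that $X$ {\em saturates} if $\|x_j\|>1$ for some $j$, that is, if some vector in the ball has a clipped coefficient. If $X$ does not saturate then $A(X)$ is its lower frame bound. Taking the trace of $\Theta^*\Theta$ then gives $A(X)\le m/n$, with equality exactly for unit norm tight frames, which exist for all $m\ge n$ \cite{BF03}. Our question is therefore: for which $m$ and $n$ is $A(m,n)>m/n$, and by how much?

It is known that clipping can help when there is ample redundancy. Laska, Boufounos, Davenport, and Baraniuk \cite{LBDB11} proved that random measurements tolerate the removal of the saturated ones, and observed in simulations that the best gain produces a positive rate of saturation (see also \cite{FN17}). Abdalla, Freeman, Ramos, and Taylor \cite{AFRT25} found the sharp dependence of the stability constant on the saturation level for random frames. In our normalization, these results give that $A(m,n)$ has order $m$ when $m\ge Cn$. The same order follows for each fixed ratio $m/n>1$ from work on numerically erasure-robust frames \cite{FM12,W14}. In the other direction, \cite[Theorem 1.8]{AFRT25} gives $A(X)\le Cm\sqrt n/R$ when all the vectors have the same norm $R\ge\sqrt n$. For a given frame, Freeman and Haider \cite{FH25} relate $A(X)$ to the frame bounds of its unsaturated subsets. These results do not identify the optimal stability when $k=o(n)$, and this turns out to be where clipping starts to pay.

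In Section \ref{S:sat} we find restrictions on any frame which saturates and is at least as stable as a unit norm tight frame. For example, it must contain a vector of length at least $\sqrt{m/k}$. In Section \ref{S:upper} we prove our main estimate, an upper bound on $A(X)$ for every such frame. No assumption is made on the lengths of the vectors or on the conditioning of the frame. The proof uses stability against itself. We construct a path along which more and more sensors saturate, and show that if $A(X)$ were too large then the path could never leave the ball.

In Section \ref{S:opt} we match this bound by a random construction and obtain that
\begin{equation}\label{E:main}
A(m,n)\asymp \frac mn+\frac{k^2}{m\log(em/k)}\qquad\textrm{for all }m>n\ge1,
\end{equation}
with absolute constants. We also find the asymptotically exact optimum when $m\le 2n$ and the gain is capped well below its best value. In Section \ref{S:min} we show that $A(m,n)$ is exactly $m/n$ if $n\le3$ or $k\le c\sqrt{n\log n}$, and is strictly larger if $n\ge4$ and $k\ge C\sqrt{n\log n}$. Thus, although a single extra vector makes recovery from clipped measurements possible \cite[Section 3]{AFGJR25}, about $\sqrt{n\log n}$ extra vectors are needed to make clipping worthwhile. In Section \ref{S:soft} we show that this threshold is caused by the hard cutoff, as a logarithmic response needs only a polylogarithmic excess.

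All logarithms are natural, and $(e_j)$ denotes the unit vector basis. We have not tried to optimize the absolute constants.

\section{Frames which saturate}\label{S:sat}

For $x\in\R^n$ we let $J(x)=\{j:|\langle x,x_j\rangle|\le1\}$, and we call the other coordinates {\em saturated at $x$}. The following necessary condition for stability is known \cite{AFGJR25,FH25}, and we include its short proof.

\begin{prop}\label{P:local}
For all $x\in B_{\R^n}$ and $h\in\R^n$ we have that
\[
A(X)\|h\|^2\le\sum_{j\in J(x)}|\langle h,x_j\rangle|^2 .
\]
\end{prop}
\begin{proof}
Choose $0<r<1$ so that $|\langle rx,x_j\rangle|>1$ for all $j\notin J(x)$. For small $t>0$ the vector $rx+th$ is in the ball and has the same clipped coefficients as $rx$ outside of $J(x)$. Apply \eqref{E:A} to these two vectors and use that $\phi$ is $1$-Lipschitz.
\end{proof}

Suppose that $A(X)>0$, so that $X$ is a frame. Let $Q$ be the orthogonal projection of $\R^m$ onto the orthogonal complement of the range of $\Theta$, and let $q_j=\|Qe_j\|^2$. As $Q$ has rank $k$, we have $\sum_j q_j=k$. We think of $q_j$ as the share of the excess which belongs to the $j$th sensor, so that the average share is $\eta$. The canonical dual frame $y_j=(\Theta^*\Theta)^{-1}x_j$ satisfies
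\begin{equation}\label{E:dual}
\Theta y_j=e_j-Qe_j\qquad\textrm{and}\qquad \langle y_j,x_j\rangle=\|\Theta y_j\|^2=1-q_j .
\end{equation}
We let $L=\{j:\|x_j\|>1\}$ be the set of sensors which are able to saturate, and let $\ell=|L|$. One might hope to protect these sensors by giving them a large share of the excess. The next proposition shows that a competitive frame cannot do so.

\begin{prop}\label{P:share}
Suppose that $X$ saturates and that $A=A(X)\ge m/n$. The following all hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item At most $\eta\ell$ coordinates are saturated at any $x\in B_{\R^n}$. In particular, $\eta\ell\ge1$ and $k\ge1$.
\item $q_j\ge 1-1/A$ for all $j\notin L$, and $\sum_{j\in L}q_j\le\eta\ell$.
\item $A\|y_j\|^2\le q_j(1-q_j)$ for all $j\in L$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $T\subseteq L$ be the set of coordinates saturated at $x$, and let $H$ be the orthogonal complement of $\{x_j:j\in L\setminus T\}$. By Proposition \ref{P:local}, $A\|h\|^2\le\sum_{j\notin L}|\langle h,x_j\rangle|^2$ for all $h\in H$. Summing over an orthonormal basis of $H$ gives
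\[
\frac mn\,(n-\ell+|T|)\le A\dim H\le \sum_{j\notin L}\|x_j\|^2\le m-\ell ,
\]
which rearranges to $|T|\le\eta\ell$. If $j\in L$ then $j$ is saturated at $x_j/\|x_j\|$, and so $\eta\ell\ge1$. This proves (a).

For $j\notin L$, we have by \eqref{E:dual} that
\[
(1-q_j)^2=|\langle y_j,x_j\rangle|^2\le\|y_j\|^2\le A^{-1}\|\Theta y_j\|^2=A^{-1}(1-q_j).
\]
Thus $q_j\ge1-1/A\ge\eta$. It follows that $\sum_{j\in L}q_j\le k-\eta(m-\ell)=\eta\ell$, which proves (b).

For $j\in L$, Proposition \ref{P:local} with $x=x_j/\|x_j\|$ and $h=y_j$ gives
\[
A\|y_j\|^2\le\|\Theta y_j\|^2-|\langle y_j,x_j\rangle|^2=q_j(1-q_j),
\]
which proves (c).
\end{proof}

A first consequence is that mild clipping is always harmful when the excess is small. The bound comes from the loss of a single coordinate, in the spirit of the results of \cite{CK03} on one erasure.

\begin{cor}\label{C:gain}
If $X$ saturates and $A(X)\ge m/n$, then $A(X)\le\frac kn\max_j\|x_j\|^2$. In particular, $\max_j\|x_j\|^2\ge m/k$.
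\end{cor}
\begin{proof}
By Proposition \ref{P:share}(b) there is $j\in L$ with $q_j\le\eta$. By \eqref{E:dual} and Proposition \ref{P:share}(c), we have $A(X)(1-q_j)^2\le q_j(1-q_j)\|x_j\|^2$. Finally, $q_j/(1-q_j)\le\eta/(1-\eta)=k/n$.
\end{proof}

By saturating several coordinates at once, we can rule out every choice of gains in an explicit range.

\begin{thm}\label{T:small}
If $3k(k+1)\le m$ and $X$ saturates, then $A(X)<m/n$.
\end{thm}
\begin{proof}
Assume that $A(X)\ge m/n$. The integer $t=\lfloor\eta\ell\rfloor+1$ satisfies $t\le\ell$ and $t\le k+1$. Let $T$ consist of $t$ indices in $L$ with the smallest values of $q_j$. By Proposition \ref{P:share}(b), $\sum_{j\in T}q_j\le t\eta\le1/3$. Hence the principal submatrix $Q_T$ of $Q$ has operator norm at most $1/3$.

Define $Y:\R^T\to\R^n$ by $Ye_j=y_j$, and let $W=Y(I-Q_T)^{-1}$. By Proposition \ref{P:share}(c), the Hilbert--Schmidt norm of $W$ satisfies $\|W\|_{HS}^2\le\frac94\sum_{j\in T}q_j\le\frac34$. Averaging over signs gives $\vp\in\{-1,1\}^T$ with $\|W\vp\|<1$. By \eqref{E:dual}, the restriction of $\Theta W\vp$ to $T$ is $\vp$. Thus all $t>\eta\ell$ coordinates in $T$ are saturated at $W\vp/\|W\vp\|$, which contradicts Proposition \ref{P:share}(a).
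\end{proof}

\section{An upper bound on stability}\label{S:upper}

For larger $k$ the matrix $I-Q_T$ need not be invertible, and we need another way to saturate many coordinates. If $u$ is an integer vector and $Qu$ is small, then by \eqref{E:dual} most of the support of $u$ is saturated at $2\sum_j u(j)y_j$. The difficulty is to show that this vector lies in the ball. We will do so by reaching $u$ along a lattice path on which $Qu$ is small at every step.

The path is found by the pigeonhole method for partial colorings of Beck \cite{B81} and Spencer \cite{S85}. See \cite{CCSWZ24} for partial colorings which control all partial sums. A recent preprint \cite{O26} shows that any sequence in $B_{\R^d}$ can be signed so that all partial sums are $O(\sqrt d)$. We need to use only a small fraction of the vectors, but we need to gain a logarithm from doing so. The gain comes from counting sparse vectors, as in the lower bound for Gelfand widths in \cite{FPRU10}.

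\begin{prop}\label{P:path}
Let $b\ge65$ and $M,d\ge1$ be integers, and let $V:\R^{bM}\to\R^d$ be linear with $\|Ve_j\|\le1$ for all $j$. There exist $u_0,u_1,\dots,u_{2M}\in\Z^{bM}$ with $u_0=0$ such that
\begin{enumerate}[label=\textup{(\alph*)}]
\item each difference $u_t-u_{t-1}$ is of the form $\pm e_j$,
\item $\|Vu_t\|^2\le32(1+7d/\log b)$ for all $t$,
\item $|\supp u_{2M}|>M/2$.
\end{enumerate}
\end{prop}
\begin{proof}
Split the coordinates into disjoint blocks $I_1,\dots,I_M$ of size $b$. A {\em word} of length $p$ is a sequence $w=(w_1,\dots,w_p)$ with $w_i\in\{\pm e_j:j\in I_i\}$. For $0\le t\le p$ we write $S_t(w)=V(w_1+\dots+w_t)$. Let
\[
s=\Big\lceil\frac{4d\log5}{\log b}\Big\rceil,\qquad r=\sqrt{2s},\qquad N=\lceil M/s\rceil,\qquad t_i=\min(is,M)\quad\textrm{for }0\le i\le N.
\]
For $1\le i\le N$, let $G_i$ be the set of strings $(w_{t_{i-1}+1},\dots,w_{t_i})$ such that
\[
\|V(w_{t_{i-1}+1}+\dots+w_t)\|\le r\qquad\textrm{for all }t_{i-1}<t\le t_i .
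\]
If the letters are chosen independently and uniformly, then the vectors $Vw_t$ are independent, have mean zero, and have norm at most $1$. By Kolmogorov's maximal inequality, a random string fails to be in $G_i$ with probability at most $s/r^2=1/2$. Hence
\[
|G_i|\ge\tfrac12(2b)^{t_i-t_{i-1}}\ge b^{t_i-t_{i-1}}.
\]

For $0\le i\le N-1$ we now choose a set $F_i$ of words of length $t_i$ and a point $a_i\in\R^d$ so that $\|S_{t_i}(w)-a_i\|\le r$ for all $w\in F_i$. Let $F_0$ consist of the empty word and let $a_0=0$. Given $F_{i-1}$, the points $S_{t_i}(w)$ for $w\in F_{i-1}\times G_i$ lie within $2r$ of $a_{i-1}$. A ball of radius $2r$ in $\R^d$ can be covered by $5^d$ balls of radius $r$. We may therefore choose $a_i$ and $F_i\subseteq F_{i-1}\times G_i$ with $|F_i|\ge5^{-d}|F_{i-1}||G_i|$.

Let $F=F_{N-1}\times G_N$. As $N-1\le M/s$ and $5^{d/s}\le b^{1/4}$, we have that
\[
|F|\ge b^M5^{-d(N-1)}\ge b^{3M/4}.
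\]
At most $2^M(2b)^{M/2}=(8b)^{M/2}$ words differ from a given word in at most $M/2$ positions. This is less than $b^{3M/4}$ because $b>64$. Thus there are $w,w'\in F$ which differ in more than $M/2$ positions. For $1\le t\le M$ we set
\[
u_{2t-1}=u_{2t-2}+w_t\qquad\textrm{and}\qquad u_{2t}=u_{2t-1}-w'_t .
\]
Then (a) holds, and (c) holds because the blocks are disjoint. If $t_{i-1}<t\le t_i$, then each of $S_t(w)$, $S_{t-1}(w')$, and $S_t(w')$ lies within $2r$ of $a_{i-1}$. Hence $Vu_{2t-1}$ and $Vu_{2t}$ have norm at most $4r$. As $16r^2=32s$ and $4\log5<7$, this proves (b).
\end{proof}

We can now prove the main estimate. Its conclusion has no additive term $m/n$, and this is what will give exact optimality in Section \ref{S:min}.

\begin{thm}\label{T:upper}
If $X$ saturates and $A(X)\ge m/n$, then $k\ge 1$ and
\[
A(X)\le 40000\,\frac{k^2}{m\log(em/k)} .
\]
\end{thm}
\begin{proof}
Let $A=A(X)$. We have $k\ge1$ by Proposition \ref{P:share}(a), and we must show that $A\le40000\,\eta k/\log(e/\eta)$. Comparing $0$ with a unit vector orthogonal to $x_1,\dots,x_{n-1}$ gives
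\begin{equation}\label{E:triv}
A\le k+1\le 2k.
\end{equation}
If $\eta>2^{-11}$ then $\eta/\log(e/\eta)\ge2^{-11}/9$, and the theorem follows from \eqref{E:triv}. We thus assume that $\eta\le2^{-11}$, and we set
\[
b=\Big\lfloor\frac1{10\eta}\Big\rfloor\ge204\qquad\textrm{and}\qquad D=64\eta\Big(1+\frac{7k}{\log b}\Big).
\]
It suffices to prove that $A<16D$. Indeed, $1024\eta\le1/2\le A/2$ and $b\ge(20\eta)^{-1}\ge(e/\eta)^{1/2}$. Hence $A<16D$ implies that
\[
A\le\frac{14336\,\eta k}{\log b}\le\frac{28672\,\eta k}{\log(e/\eta)} .
\]

For the sake of contradiction, assume that $A\ge16D$. Let $L'=\{j\in L:q_j\le2\eta\}$. By Proposition \ref{P:share}(b) we have $|L'|\ge\ell/2$. As $\eta\ell\ge1$, the integer $M=\lfloor|L'|/b\rfloor$ satisfies $M\ge\lfloor5\eta\ell\rfloor\ge4\eta\ell$. We apply Proposition \ref{P:path} with $d=k$ to the restriction of $(2\eta)^{-1/2}Q$ to $bM$ of the coordinates in $L'$. This gives a path $0=u_0,\dots,u_{2M}$ in $\Z^m$, whose steps are of the form $\pm e_j$ with $j\in L'$, such that
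\begin{equation}\label{E:path}
|\supp u_{2M}|>2\eta\ell\qquad\textrm{and}\qquad\|2Qu_t\|^2\le4D\le A/4\quad\textrm{for all }t.
\end{equation}
Let $z_t=2\sum_ju_t(j)y_j$. By \eqref{E:dual}, $\Theta z_t=2u_t-2Qu_t$. As $u_t$ has integer entries, it follows that
\begin{equation}\label{E:bad}
|(2Qu_t)(j)|\ge1\qquad\textrm{for all }j\in J(z_t)\cap\supp u_t .
\end{equation}

We first prove that the vectors $z_t$ stay in the ball. For every $j\in J(z_t)$ we have $|\langle z_t,x_j\rangle|\le|(2Qu_t)(j)|$. This follows from \eqref{E:bad} if $u_t(j)\ne0$, and it is an equality if $u_t(j)=0$. Thus, whenever $\|z_t\|\le1$, Proposition \ref{P:local} with $x=h=z_t$ gives
\[
A\|z_t\|^2\le\sum_{j\in J(z_t)}|\langle z_t,x_j\rangle|^2\le\|2Qu_t\|^2\le A/4 .
\]
That is, $\|z_t\|\le1$ implies $\|z_t\|\le1/2$. On the other hand, $z_t-z_{t-1}=\pm2y_j$ for some $j\in L'$, so Proposition \ref{P:share}(c) gives $\|z_t-z_{t-1}\|\le2\sqrt{2\eta}\le1/2$. As $z_0=0$, we have by induction that $\|z_t\|\le1/2$ for all $t$.

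We now count the coordinates saturated at $z_{2M}$. Let $p=|J(z_{2M})\cap\supp u_{2M}|$. By \eqref{E:path} and \eqref{E:bad} we have $p\le A/4$. If $A<4$ then $p=0$. If $A\ge4$ then Proposition \ref{P:share}(b) gives $q_j\ge3/4$ for all $j\notin L$, so that $m-\ell\le4k/3\le m/2$. In this case \eqref{E:triv} gives
\[
p\le A/4\le k/2\le\eta\ell .
\]
Thus $p\le\eta\ell$ in both cases. By \eqref{E:path}, more than $\eta\ell$ coordinates are saturated at $z_{2M}\in B_{\R^n}$. This contradicts Proposition \ref{P:share}(a).
\end{proof}

\section{Optimal stability of saturation recovery}\label{S:opt}

We now show that Theorem \ref{T:upper} has the correct order. As in \cite{LBDB11}, we simply discard the saturated coordinates. As in \cite{CT05}, we guard against their loss by requiring a restricted isometry property of the projection $Q$. That property is obtained by the standard net argument of \cite{BDDW08}.

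\begin{prop}\label{P:lower}
For each $0<\delta<1$ there exists $c_\delta>0$ with the following property. If $m>n$ and $\frac12\le\rho^2\le c_\delta k/\log(em/k)$, then there is a tight frame $X=(x_j)_{j=1}^m$ of $\R^n$ with frame bound $\rho^2$ such that
\[
A(X)\ge(1-\delta)\eta\rho^2\qquad\textrm{and}\qquad\max_j\|x_j\|^2\le\rho^2\,\frac{n+\delta k}{m}.
\]
\end{prop}
\begin{proof}
Choose $0<a<1$ with $a(2+\log(1/a))\le\delta^2/200$, and let $c_\delta=a/2$. Let $\Lambda=\log(em/k)\ge1$ and $s=\lfloor2\rho^2\rfloor$, so that $1\le s\le ak/\Lambda$. As $t\log(em/t)$ is increasing on $(0,m]$, we have that
\[
s\log(em/s)\le\frac{ak}{\Lambda}\big(\Lambda+\log\Lambda+\log(1/a)\big)\le\frac{\delta^2k}{200}.
\]

Let $Q$ be a uniformly random orthogonal projection of rank $k$ on $\R^m$. For a fixed unit vector $u$ and $0<\vp<1$, \cite[Lemma 2.2]{DG03} gives
\[
\mathbb P\big(\big|\|Qu\|^2-\eta\big|\ge\vp\eta\big)\le2e^{-k\vp^2/12}.
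\]
We apply this with $\vp=\delta/2$ to a $\frac14$-net of at most $9^s$ points in the unit sphere of each $s$-dimensional coordinate subspace. The total probability of failure is at most
\[
2(9em/s)^se^{-k\delta^2/48}\le\exp\big(4s\log(em/s)-k\delta^2/48\big)<1 .
\]
The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on a $\frac14$-net. We may thus fix $Q$ so that
\begin{equation}\label{E:rip}
\|Qu\|^2\ge(1-\delta)\eta\|u\|^2\qquad\textrm{whenever }|\supp u|\le s .
\end{equation}

Let $X$ be the frame whose analysis operator is $\rho$ times an isometry of $\R^n$ onto $\ker Q$. Then $\|x_j\|^2=\rho^2(1-\|Qe_j\|^2)$, and \eqref{E:rip} gives the bound on $\|x_j\|$.

Let $x,y\in B_{\R^n}$, and let $T$ be the set of coordinates saturated at $x$ or at $y$. As $\|\Theta x\|,\|\Theta y\|\le\rho$, we have $|T|\le2\rho^2$ and hence $|T|\le s$. If $P_T$ is the coordinate projection onto $T$, then by \eqref{E:rip},
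\[
\|P_T(I-Q)\|^2=\|(I-Q)P_T\|^2\le1-(1-\delta)\eta .
\]
The vector $z=\Theta(x-y)$ lies in $\ker Q$, and so
\[
\|\Phi\Theta x-\Phi\Theta y\|^2\ge\|z\|^2-\|P_Tz\|^2\ge(1-\delta)\eta\rho^2\|x-y\|^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{T:main}
There is an absolute constant $c_0>0$ so that for all $m>n\ge1$,
\[
\max\Big(\frac mn,\ \frac{c_0\,k^2}{m\log(em/k)}\Big)\le A(m,n)\le\max\Big(\frac mn,\ \frac{40000\,k^2}{m\log(em/k)}\Big).
\]
\end{thm}
\begin{proof}
Every $X$ with $A(X)>m/n$ saturates, so the upper bound follows from Theorem \ref{T:upper}. Unit norm tight frames give $A(m,n)\ge m/n$. Let $c_0=c_{1/2}/2$ and $\rho^2=c_{1/2}k/\log(em/k)$. It remains to show that $A(m,n)\ge\eta\rho^2/2$. This follows from Proposition \ref{P:lower} if $\rho^2\ge1/2$, and from $A(m,n)\ge1$ otherwise.
\end{proof}

In practice the available gain may be limited. For $R\ge1$, let $A_R(m,n)$ be the supremum of $A(X)$ over those $X$ with $\max_j\|x_j\|\le R$. When $m\le2n$ and $R^2=o(k/\log(em/k))$, we obtain the exact asymptotics.

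\begin{cor}\label{C:R}
For all $m\ge n$ and $R\ge1$ we have $A_R(m,n)\le\max(m,R^2k)/n$. If $0<\delta<1$, $n<m\le2n$, and $2R^2\le c_\delta k/\log(em/k)$, then
\[
A_R(m,n)\ge\frac{1-\delta}{1+\delta}\cdot\frac{\max(m,R^2k)}{n}.
\]
\end{cor}
\begin{proof}
The upper bound is Corollary \ref{C:gain}, and unit norm tight frames give $A_R(m,n)\ge m/n$. Let $\rho^2=R^2m/(n+\delta k)$, which lies between $1$ and $2R^2$. Proposition \ref{P:lower} gives a frame with $\max_j\|x_j\|\le R$ and $A(X)\ge(1-\delta)R^2k/(n+\delta k)$. Finally, $n+\delta k\le(1+\delta)n$.
\end{proof}

Equivalently, consider frames contained in the unit ball and the saturation level $\lambda=1/R$. In the range just described, the best constant $C$ for $C$-stable $\lambda$-saturation recovery on $B_{\R^n}$ satisfies $C^{-2}=(1+o(1))\max(\lambda^2m,k)/n$.

\section{Minimal excess for clipping to help}\label{S:min}

Theorem \ref{T:main} does not decide whether clipping helps in a fixed small dimension. There the answer comes from comparing two rates. Lengthening unit vectors by a factor of $1+\vp$ increases the frame bound by a proportion of order $\vp$, while the proportion of directions which saturate has order $\vp^{(n-1)/2}$. This suggests that the behavior changes at $n=4$, which we now prove.

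\begin{thm}\label{T:dim}
The following both hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\le3$ and $X$ saturates, then $A(X)<m/n$.
\item If $n\ge4$, then $\liminf_{m\to\infty}A(m,n)/m>1/n$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\theta$ be uniformly distributed on the unit sphere of $\R^n$, and let $\zeta$ be its first coordinate. For $n\ge2$, $\zeta$ has density $\kappa_n(1-t^2)^{(n-3)/2}$ on $(-1,1)$ for some constant $\kappa_n$.

We first prove (a). Averaging Proposition \ref{P:local} over $x=h=\theta$ gives
\[
A(X)\le\sum_{j=1}^m\psi(\|x_j\|),\qquad\textrm{where }\psi(R)=\mathbb E\big[R^2\zeta^2\,\mathbf 1_{\{R|\zeta|\le1\}}\big].
\]
For $R\le1$ we have $\psi(R)=R^2/n\le1/n$. Let $R>1$. If $n=1$ then $\psi(R)=0$. If $n=2$ or $n=3$ then the exponent $(n-3)/2$ is at most $0$, and so
\[
\psi(R)=\frac{\kappa_n}{R}\int_{-1}^1t^2\Big(1-\frac{t^2}{R^2}\Big)^{(n-3)/2}dt\le\frac{\psi(1)}{R}<\frac1n .
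\]
This proves (a).

Now let $n\ge4$ and $p(R)=\mathbb P(R|\zeta|>1)$. As $R$ decreases to $1$, we have $p(R)=O((R-1)^{(n-1)/2})=o(R-1)$. We may thus fix $R>1$ and $\vp>0$ so that
\[
\gamma:=R^2\big(1/n-2p(R)-3\vp\big)>1/n .
\]
Let $x_j=R\theta_j$, where the $\theta_j$ are independent copies of $\theta$. By the law of large numbers, almost surely $(x_j)_{j=1}^m$ has lower frame bound at least $R^2m(1/n-\vp)$ for all large $m$. Empirical measures converge almost surely uniformly over half-spaces \cite{VC71}. Hence, for all large $m$, at most $m(p(R)+\vp)$ coordinates are saturated at any point of $B_{\R^n}$.

Given $x,y\in B_{\R^n}$, we discard the coordinates saturated at $x$ or at $y$. Each of them contributes at most $R^2\|x-y\|^2$ to $\|\Theta(x-y)\|^2$. It follows that $\|\Phi\Theta x-\Phi\Theta y\|^2\ge\gamma m\|x-y\|^2$, which proves (b).
\end{proof}

We can now say when clipping helps.

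\begin{thm}\label{T:thr}
There are absolute constants $c,C>0$ so that the following hold for all $m\ge n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $n\le3$ or $m-n\le c\sqrt{n\log n}$, then $A(m,n)=m/n$. Furthermore, $A(X)=m/n$ if and only if $X$ is a unit norm tight frame.
\item If $n\ge4$ and $m-n\ge C\sqrt{n\log n}$, then $A(m,n)>m/n$.
\end{enumerate}
\end{thm}
\begin{proof}
For (a), it suffices to show that $A(X)<m/n$ whenever $X$ saturates. This is Theorem \ref{T:dim}(a) if $n\le3$, and Theorem \ref{T:small} if $k=0$. Let $n\ge4$ and $1\le k\le c\sqrt{n\log n}$ with $c=1/500$. Then $k\le n^{3/4}$, so that $\log(em/k)\ge\frac14\log n$ and
\[
\frac{40000\,k^2}{m\log(em/k)}\le160000\,c^2<1\le\frac mn .
\]
Thus (a) follows from Theorem \ref{T:upper}.

For (b), Theorem \ref{T:main} gives
\[
\frac{A(m,n)}{m/n}\ge\frac{c_0\,nk^2}{m^2\log(em/k)} .
\]
If $C\sqrt{n\log n}\le k\le n$, then $m\le2n$ and $\log(em/k)\le3\log n$. The right side is then at least $c_0C^2/12$, which exceeds $1$ for large $C$. If $k>n$, then the right side is at least $c_0n/8$, which exceeds $1$ when $n>8/c_0$. The finitely many dimensions $4\le n\le8/c_0$ are covered by Theorem \ref{T:dim}(b) after increasing $C$.
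\end{proof}

Our arguments locate the threshold only up to a constant factor. This leaves the following question.

\begin{prob}
For $n\ge4$, let $k(n)$ be the least $k$ such that $A(n+k,n)>1+k/n$. Does $k(n)/\sqrt{n\log n}$ converge, and if so, what is the limit?
\end{prob}

\section{Soft saturation}\label{S:soft}

Many devices compress large inputs gradually, which amounts to replacing $\phi$ by another function $f:\R\to[-1,1]$. For every $f$ and every frame, the analogue of $A(X)$ is at most $k+1$. To see this, compare $x$ with $-x$, where $x$ is a unit vector orthogonal to $n-1$ of the frame vectors. By \eqref{E:main}, hard clipping is far from this bound when $1\ll k\ll n$. In contrast, the logarithmic $\mu$-law response used in telephony comes within a polylogarithmic factor of it.

We use the theorem of Kashin \cite{K77} and Garnaev and Gluskin \cite{GG84}. It states that there is an absolute constant $K$ such that for all $1\le k<m$ some subspace $E\subseteq\R^m$ of codimension $k$ satisfies
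\begin{equation}\label{E:KGG}
\|z\|\le K\Big(\frac{\log(em/k)}{k}\Big)^{1/2}\|z\|_1\qquad\textrm{for all }z\in E.
\end{equation}
Lyubarskii and Vershynin \cite{LV10} used the dual form of this phenomenon to reduce dynamic range, by computing all the coefficients of an expansion jointly. Here each sensor sees only its own linear measurement.

\begin{prop}\label{P:soft}
Let $m>n$ and let
\[
f(t)=\mathrm{sign}(t)\,\frac{\log(1+\sqrt m\,|\phi(t)|)}{\log(1+\sqrt m)} .
\]
There is a Parseval frame $(x_j)_{j=1}^m$ of $\R^n$ such that for all $x,y\in B_{\R^n}$,
\[
\sum_{j=1}^m|f(\langle x,x_j\rangle)-f(\langle y,x_j\rangle)|^2\ge\frac{k}{9K^2\log^3(em)}\,\|x-y\|^2 .
\]
\end{prop}
\begin{proof}
Let $\Theta$ be an isometry of $\R^n$ onto $E$, and let $z=\Theta x$ and $z'=\Theta y$. On $(-1,1)$ we have $1/f'(t)=(m^{-1/2}+|t|)\log(1+\sqrt m)$. By the mean value theorem,
\[
|z(j)-z'(j)|\le\log(em)\,\big(m^{-1/2}+|z(j)|+|z'(j)|\big)\,|f(z(j))-f(z'(j))| .
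\]
We sum over $j$ and apply the Cauchy--Schwarz inequality. As $\|z\|,\|z'\|\le1$, this gives
\[
\|z-z'\|_1^2\le9\log^2(em)\sum_{j=1}^m|f(z(j))-f(z'(j))|^2 .
\]
The result now follows by applying \eqref{E:KGG} to $z-z'$.
\end{proof}

Thus, for large $n$, a logarithmic response beats every unclipped linear design with an excess of order $\log^3n$, whereas hard clipping needs an excess of order $\sqrt{n\log n}$. We do not know whether the logarithmic loss is necessary.

\begin{prob}
What is the order of the best squared lower Lipschitz bound on $B_{\R^n}$ when both the frame and a nondecreasing response $f:\R\to[-1,1]$ may be chosen?
\end{prob}

\end{document}
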